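# On submodular functions, three-index transportation plans, and undecidability

Claude

*Autonomous unpublished manuscript*

In a transportation problem on a product of real intervals, the greedy plan is cheapest for all continuous submodular costs at once. We study the same comparison between two arbitrary plans, which is known as the supermodular order. With two indices it amounts to comparing distribution functions. We prove that with three indices it is undecidable, even if one plan is the uniform distribution on the cube and the other has a density taking rational constant values on finitely many rational polytopes. It is also undecidable if both plans are finite rational mixtures of greedy plans for uniform demands on rational intervals, single points included.

## 1. Introduction

A transportation problem with $k$ indices asks for a cheapest distribution of mass on a product of $k$ chains, with prescribed marginals. If the cost is submodular, the greedy algorithm finds one without reading the cost. The greedy theorem is thus a comparison between plans: one plan is at least as cheap as any other, for every submodular cost. For finite chains this is due to Hoffman [1] and to Bein, Brucker, Park, and Pathak [2]. For real intervals it goes back to Lorentz [3] and Tchen [4].

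Dietrich and Hoffman [5] carried the theorem to certain programs on lattices and pseudolattices, and asked for a theory of combining greedy programs with equality constraints. The simplest combination splits the demands into parts, solves each part greedily, and adds the solutions. One would like to know when one such plan is as cheap as another for every submodular cost. In probability this relation is the *supermodular order*, a standard way to compare dependence.

For $k=2$ it is decided by distribution functions [4]. Müller and Scarsini [6] showed that comparing the masses of orthants is not enough for $k=3$. On finite chains the relation is decided by a linear program, whose dual writes the difference of the plans as a sum of uncrossing steps like those of [5]; see [7]. Related finite problems are studied in [8, 9], and the universality of three-index transportation polytopes in [10]. Linear inequalities for entropy and linear rank functions have recently been shown undecidable [11], but those functions form proper subclasses of the submodular ones.

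We show that on a product of three real intervals there is no effective criterion, even for very simple plans. We know of no earlier undecidability result for this order. The result limits what a theory of combining greedy plans can do on continuous chains. It does not settle the question of [5] for finite programs.

The proof makes a submodular function trace the orbit of a map of the plane. Coding a Turing machine by a piecewise affine map is Moore's idea [12], and Section 4 was suggested by computation with mirrors [12, 13]. We make the machine reversible by touring its configuration tree, as in [14, 15]. Propagation of constraints along submodular inequalities appears in [8]. The main additional task is to express an infinite computation by one linear inequality with bounded density.

## 2. Definitions; plans on products of chains

A function $r$ on a product of real intervals is *submodular* if

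$$r(a)+r(b)-r(a\vee b)-r(a\wedge b)\ge 0 \tag{1}$$

for all $a,b$. A *rectangle* is always two-dimensional, with sides parallel to coordinate axes. Its *excess* $e(R)$ is the left side of (1), where $a,b$ are its two incomparable corners. Excess is additive under subdivision. By the theorem of Topkis [16], which [5] extends to products of lattices, $r$ is submodular if and only if every rectangle has nonnegative excess. For smooth $r$ and a rectangle parallel to axes $i,j$,

$$e(R)=\iint_R(-r_{ij}),$$

where subscripts denote partial derivatives.

A *plan* is a probability measure on $[0,1]^k$. If plans $\pi,\pi'$ have the same one-dimensional marginals, we say that $\pi$ *dominates* $\pi'$ when

$$\int r\,d\pi\le\int r\,d\pi'\quad\text{for every continuous submodular } r. \tag{2}$$

It is enough to test smooth submodular functions on $\mathbb R^k$: extend $r$ by truncating each coordinate to $[0,1]$, and convolve with a smooth nonnegative kernel. If both plans have densities, the same argument shows that (2) implies the inequality for all bounded measurable submodular $r$.

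A *step plan* has a density that is a rational linear combination of indicators of finitely many rational polytopes.

For rational points $a\le b$, the uniform distribution on the segment from $a$ to $b$ is the greedy plan for demands uniform on the intervals $[a_i,b_i]$. We allow $a_i=b_i$. A *combined plan* is a rational convex combination of finitely many such plans.

**Theorem 1**

*Fix $k\ge3$ and a rational $\delta>0$. It is undecidable whether a given step plan, with uniform marginals and density within $\delta$ of $1$, dominates the uniform distribution on $[0,1]^k$. The problem is $\Pi_1$-complete, that is, equivalent to the complement of the halting problem. For $k=2$, dominance between step plans is decidable.*

**Theorem 2**

*For each $k\ge3$, dominance between combined plans with the same marginals is $\Pi_1$-complete. For $k=2$ it is decidable.*

We prove the easy parts now. For $k=2$, let $\Phi,\Phi'$ be the distribution functions of the plans. Since the marginals agree, integration by parts gives

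$$\int r\,d\pi-\int r\,d\pi'=\iint r_{xy}\,(\Phi-\Phi')$$

for smooth $r$. Hence (2) is equivalent to $\Phi\ge\Phi'$, the criterion of [4]. For our plans these functions are polynomial on finitely many computable polygonal pieces, so Tarski's procedure decides the inequality.

For any $k$, consider submodular arrays on $\{0,1/n,\dots,1\}^k$, interpolated multilinearly in each cell. The interpolants are continuous. They are submodular because, in each cell, their mixed derivatives are nonnegative combinations of mixed differences of the array. The interpolants of a continuous $r$ converge uniformly to $r$. So (2) holds if and only if, for every $n$, it holds for these interpolants. For fixed $n$ this *grid test* is a linear program with computable rational coefficients. Both problems therefore belong to $\Pi_1$.

It remains to prove hardness for $k=3$. For larger $k$ we append independent uniform coordinates in Theorem 1, and constant coordinates in Theorem 2.

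Theorem 1 has three consequences for step plans with $k=3$.

- No computable function of the input bounds the first grid test that fails, when one does.
- No sound system of finite, mechanically checkable certificates establishes every true case of dominance.
- The increasing supermodular order and the directionally convex order on the cube are also undecidable. Indeed, adding functions of single coordinates makes a smooth $r$ decreasing and concave in each variable there, without affecting (2).

## 3. Machines and exchanges of boxes

Let $M$ be a deterministic Turing machine, started on a blank tape that is infinite to the right. It is $\Pi_1$-hard to decide whether $M$ visits infinitely many cells, since a simulation can be made to visit a new cell after each simulated step.

Let $\Gamma$ be the tape alphabet and $\#$ an end marker. A *configuration* is a pair of words $(sv,u)$ with $v,u\in\Gamma^*\#$. The state $s$ includes the scanned symbol and the parity of the time. The words $v$ and $u$ list the visited cells to the right and left of the head, nearest first. The initial configuration is $(s_0\#,\#)$.

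Each rule replaces a pair of prefixes, in one of the forms

$$(sa,\varnothing)\to(s',b),\qquad (s,a)\to(s'b,\varnothing),\qquad (s\#,\varnothing)\to(s'\#,b), \tag{3}$$

where $a,b\in\Gamma$, $s\ne s'$, and $\varnothing$ is the empty word. At most one rule applies to any configuration. The first two forms preserve total length, and the third increases it by one.

Number the rules $0,\dots,K-1$. Let $\iota_j$ interchange $c$ and $c'$ whenever rule $j$ takes $c$ to $c'$, and fix all other configurations. Then

$$S(c,j)=(\iota_jc,\ j+1\bmod K)$$

is a permutation of the pairs $(c,j)$, which we call *positions*. The initial position is the initial configuration with $j=0$.

**Lemma 1**

*The orbit of the initial position under $S$ is finite if and only if $M$ visits finitely many cells.*

*Proof*

Form a graph on the configurations, with one edge for each application of a rule. Let $H$ be the component of the initial configuration. By determinism, the run from any vertex of $H$ meets the initial run. If $M$ visits finitely many cells, the lengths in $H$ are therefore bounded, and the orbit is finite.

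Otherwise $H$ is infinite. It is also a tree, since a cycle would be directed and would trap the initial run. Suppose that the orbit is finite, and so describes a closed walk in $H$.

If the orbit contains $(c,j)$, it contains $(c,j+1)$. This is clear when $\iota_jc=c$. In the other case the walk leaves $c$ along an edge and must return along that edge, by the step from $(\iota_jc,j)$ to $(c,j+1)$. Thus the walk uses every edge at every vertex it visits. This makes $H$ finite, a contradiction. $\square$

From now on we merge $s$ and $j$ into one *state letter* $\sigma=(s,j)$. A position becomes a pair of words $c=(v,u)$, with $v$ beginning in a state letter. Write $|c|=|v|+|u|$. The initial position is $c_0=(\sigma_0\#,\#)$, so $|c_0|=3$.

Let $B$ be twelve times the number of letters, counting state letters, $\Gamma$, and $\#$. Put

$$F=2B^2.$$

Give each letter $a$ a rational affine map $\varphi_a$ of slope $1/B$, so that the intervals $\varphi_a[-1,1]$ are disjoint and lie in $[1/4,1/2]$. Introduce one further letter $\omega$, with $\varphi_\omega(\xi)=\xi/F$. For words, set $\varphi_{a_1\cdots a_m}=\varphi_{a_1}\circ\dots\circ\varphi_{a_m}$. For a pair of words, set

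$$X_{(v,u)}(\xi,\eta)=\bigl(10+\varphi_v(\xi),\ -10+\varphi_u(\eta)\bigr).$$

The *box* of $(v,u)$ is $X_{(v,u)}([-1,1]^2)$. Two pairs that have different letters in some common place have disjoint boxes.

For fixed $j$, the action of $S$ is described by these prefix replacements, each of which also advances $j$:

- rule $j$;
- the reverse of rule $j$;
- the identity on $(sa,b)$, for each state $s$ and $a,b\in\Gamma\cup\{\#\}$ such that neither of the preceding replacements applies.

In a rule of the third form in (3), and in its reverse, we now write $s\#\omega$ in place of $s\#$, leaving $s'\#$ unchanged.

The boxes of the left sides of all these replacements are called *pieces*. They are pairwise disjoint. So are the boxes of the right sides, since for each $j$ the right sides are the left sides with $j$ advanced. Let $T$ map each piece onto the box of its right side, by an increasing affine map in each coordinate. For every position $c$ and $|\xi|,|\eta|\le1/2$,

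$$\begin{aligned}
T X_c(\xi,\eta)&=X_{Sc}(\xi,\eta)&&\text{if } |Sc|=|c|,\\
T X_c(\xi/F,\eta)&=X_{Sc}(\xi,\eta)&&\text{if } |Sc|=|c|+1,\\
T X_c(\xi,\eta)&=X_{Sc}(\xi/F,\eta)&&\text{if } |Sc|=|c|-1.
\end{aligned}\tag{4}$$

In each case the argument of $T$ lies in the product of the middle halves of the sides of one piece, determined by $c$.

Thus a point carries a number $\xi$ along with its position, and $\xi$ is multiplied by $F$ whenever a new cell is taken.

## 4. Turns

Number the axes $0,1,2$, with coordinates $x,y,z$, and read axis numbers modulo $3$. To each piece $D$ we attach closed rational intervals $I_0(D),\dots,I_7(D)$, with $I_n(D)$ on axis $n$. Four are prescribed by

$$D=I_0(D)\times I_1(D),\qquad T(D)=I_6(D)\times I_7(D).$$

For each $n=2,\dots,5$, choose intervals of length $1$ that are disjoint as $D$ varies. Put them in $[9,\infty)$ for even $n$ and in $(-\infty,-9]$ for odd $n$. Arrange the $I_2(D)$ in the order of the left endpoints of the $I_0(D)$. Arrange the $I_5(D)$ in the order of the left endpoints of the $I_7(D)$. Ties are broken arbitrarily.

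All the intervals have length at most $2$, distance at least $9$ from zero, and sign $(-1)^n$. They also have the following property.

**(5)** *Suppose $D\ne D'$, $1\le n\le6$, and $I_n(D)$ meets $I_n(D')$. Then $I_{n-1}(D)$ and $I_{n-1}(D')$ are disjoint, and $I_{n+1}(D)$ and $I_{n+1}(D')$ are disjoint and occur in the same order.*

Only $n=1$ and $n=6$ can arise. These cases follow from the disjointness of the pieces and of their images, respectively.

For $1\le n\le 6$, the $n$th *turn* of $D$ is the triple

$$(I,J,I')=(I_{n-1}(D),I_n(D),I_{n+1}(D)).$$

Let $\psi:\mathbb R\to\mathbb R$ be the increasing affine map taking $I$ onto $I'$. The turn sends $(p,q)\in I\times J$ to $(q,\psi(p))\in J\times I'$. The six turns of $D$ compose to $T$.

When discussing one turn, we list coordinates in the order of axes $n-1,n,n+1$. Brackets denote the interval between two numbers, in either order. Choose independently and uniformly

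$$p\in I,\qquad d\in[0,|I|],\qquad t\in[-1,1],\qquad \kappa\in[1/2,1].$$

Let $\bar p$ be $p$ moved a distance $d$ toward zero. Let $J_\kappa$ be $J$ shrunk about its midpoint by the factor $\kappa$. Define

$$R_1=\{p\}\times J_\kappa\times[t,\psi(\bar p)],\qquad R_2=[t,\bar p]\times J_\kappa\times\{\psi(p)\},$$

and

$$P(r)=\sum_{\text{turns}}\mathbb E\,[\,e(R_1)+e(R_2)\,]. \tag{6}$$

For smooth submodular $r$ and a continuous compactly supported $g(x,y)$, put

$$\|g\|^2=\mathbb E_t\iint g(x,y)^2\,\bigl(-r_{xy}(x,y,t)\bigr)\,dx\,dy.$$

This is a seminorm, monotone in $|g|$. We use the same notation for the other two pairs of axes. The next lemma says that $T$ nearly preserves it when $P(r)$ is small.

**Lemma 2**

*Let $r$ be smooth and submodular, and let $D$ be a piece. Let $g(x,y)=\alpha(x)\beta(y)$, where $\alpha,\beta$ are $\ell$-Lipschitz, take values in $[0,1]$, and vanish outside the middle halves of the sides of $D$. Let $Tg$ equal $g\circ T^{-1}$ on $T(D)$ and zero elsewhere. Then*

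$$\|g\|\le\|Tg\|+17\,\ell\sqrt{P(r)}.$$

*Proof*

Consider one turn $(I,J,I')$ and call its coordinates $x,y,z$. Let $\alpha,\beta$ be Lipschitz, with values in $[0,1]$, and supported in the middle halves of $I,J$. Set

$$N_1=\|\alpha(x)\beta(y)\|,\qquad N_2=\|\beta(y)\,\alpha(\psi^{-1}(z))\|.$$

We claim that

$$|N_1-N_2|\le \operatorname{Lip}(\alpha)\,|I|\,\sqrt{2P(r)}. \tag{7}$$

Reversing all three axes preserves submodularity and excess, so we may assume that $I$ and $I'$ are positive. The function

$$U(x,z)=\int\beta(y)^2\,r_y(x,y,z)\,dy$$

is nonincreasing in each variable. On $I$ define

$$h_0(p)=U(p,\psi(p)),\qquad h_1(p)=\mathbb E_tU(p,t),\qquad h_2(p)=\mathbb E_tU(t,\psi(p)).$$

These functions are nonincreasing, and $h_1,h_2\ge h_0$. Moreover,

$$N_i^2=\int_I\alpha(p)^2\,(-h_i'(p))\,dp\qquad(i=1,2). \tag{8}$$

Fix $\bar p<p$ in $I$. Since $\beta^2\le1$ and $\beta$ vanishes outside every $J_\kappa$,

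$$\begin{aligned}
h_1(p)-h_0(\bar p)&\le h_1(p)-U(p,\psi(\bar p))\le\mathbb E_{t,\kappa}\,e(R_1),\\
h_2(p)-h_0(\bar p)&\le h_2(p)-U(\bar p,\psi(p))\le\mathbb E_{t,\kappa}\,e(R_2).
\end{aligned}$$

In (6), the pair $(p,\bar p)$ has density $|I|^{-2}$ on a region containing all such pairs. All excesses are nonnegative, so

$$\sum_{i=1}^2\ \iint_{\bar p<p\text{ in }I}\bigl(h_i(p)-h_0(\bar p)\bigr)_+\,d\bar p\,dp\le|I|^2P(r). \tag{9}$$

For real $\lambda$, define the generalized inverses

$$H_i(\lambda)=\min I+\operatorname{length}\{p\in I:h_i(p)>\lambda\}.$$

Then $H_1,H_2\ge H_0$. The pairs $\bar p<p$ in $I$ with $h_0(\bar p)\le\lambda<h_i(p)$ form a triangle of area $(H_i(\lambda)-H_0(\lambda))^2/2$. Integrating over $\lambda$ and using (9),

$$\int(H_1-H_2)^2\,d\lambda\le\sum_{i=1}^2\int(H_i-H_0)^2\,d\lambda\le2|I|^2P(r).$$

Because $\alpha$ vanishes at the endpoints of $I$, a change of variable in (8) gives $N_i^2=\int_{\mathbb R}\alpha(H_i(\lambda))^2\,d\lambda$. The triangle inequality in $L^2(\mathbb R)$ now proves (7).

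Apply (7) at the six turns of $D$, moving the two factors alternately. The Lipschitz constant of a factor times the length of its interval is unchanged by an affine map, and is at most $2\ell$. The total error is at most $12\sqrt2\,\ell\sqrt{P(r)}\le17\ell\sqrt{P(r)}$. $\square$

## 5. Periodic orbits and submodular functions

We next construct a submodular function from a periodic orbit.

**Lemma 3**

*Let $O$ be a periodic orbit of $T$. There is a submodular function $r$ on $\mathbb R^3$, which is a pointwise limit of uniformly bounded continuous submodular functions, with these properties.*

(a) *For $|z|\le2$, the function $r$ does not depend on $z$.*

(b) *If $Q\subset\{x>0,\ y<0\}$ is a rectangle whose boundary avoids $O$, and $|t|\le2$, then $e(Q\times\{t\})=|O\cap Q|$.*

(c) *For each turn, for all but finitely many $p\in I$, and for all $|t|\le1$, the rectangles*

$$\{p\}\times J\times[t,\psi(p)]\qquad\text{and}\qquad[t,p]\times J\times\{\psi(p)\}$$

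*have excess zero. In particular, $P(r)=0$.*

*Proof*

Follow $O$ through all its turns. This gives a cyclic sequence of numbers $p_n$, indexed modulo $6|O|$. The number $p_n$ lies on axis $n$, has sign $(-1)^n$, and satisfies $|p_n|\ge9$. The points of $O$ are the pairs $(p_n,p_{n+1})$ with $n\equiv0\pmod6$.

Let $\chi_n$ be a function of the coordinate on axis $n$: the indicator of $(p_n,\infty)$ for even $n$, and of $(-\infty,p_n)$ for odd $n$. Define

$$r=\sum_n\chi_n\chi_{n+1}-\sum_n\chi_{n-1}\chi_n\chi_{n+1}. \tag{10}$$

Take a rectangle $R$ perpendicular to axis $i$. For $m\not\equiv i\pmod 3$, let $\Delta_m$ be the absolute change of $\chi_m$ along the corresponding side of $R$. Consecutive functions $\chi_m$ are monotone in opposite directions, so (10) gives

$$e(R)=\sum_{n\equiv i\ (\mathrm{mod}\ 3)}\Bigl[\Delta_{n+1}\Delta_{n+2}\,(1-\chi_n-\chi_{n+3})+\Delta_{n-1}\Delta_{n+1}\,\chi_n\Bigr]. \tag{11}$$

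Here $\chi_n$ and $\chi_{n+3}$ are evaluated at the fixed coordinate of $R$. Their supports lie on opposite sides of zero. Every term is therefore nonnegative, and $r$ is submodular.

The same calculation applies to continuous monotone functions between $0$ and $\chi_n$ that converge pointwise to $\chi_n$. This gives the required approximation.

Property (a) follows from $|p_n|\ge9$.

For each rectangle in (b) and (c), one side can contain only positive numbers $p_m$, and the other only negative ones. Since $p_{n-1}$ and $p_{n+1}$ have the same sign, the second term in (11) vanishes. In (b), the first term counts exactly the points of $O$ in $Q$.

For (c), consider the first turn of a piece $D$. The other turns are treated identically, after shifting indices and, for an odd shift, reversing signs. If the first rectangle has positive excess, then (11) gives an $n\equiv0\pmod6$ with

$$p_{n+1}\in J,\qquad p\le p_n,\qquad p_{n+2}\le\psi(p). \tag{12}$$

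The numbers $p_n,p_{n+1},p_{n+2}$ lie in the intervals of the first turn of some piece $D'$. If $D'\ne D$, then (12) contradicts (5). If $D'=D$, then $p_{n+2}=\psi(p_n)$, and (12) forces $p=p_n$.

For the second rectangle we obtain (12) with both inequalities reversed, and the same conclusion. Finally, $R_1$ and $R_2$ are contained in these two rectangles, so $P(r)=0$. $\square$

## 6. Step plans

We need two more linear functionals. The first, $Z$, charges for points whose number $\xi$ has grown large. The second, $G$, rewards the initial position in proportion to $\xi^2$. Write

$$x_\sigma(\xi)=10+\varphi_{\sigma\#}(\xi),\qquad y_0(\eta)=-10+\varphi_\#(\eta).$$

All random choices below are uniform and independent, and $t\in[-1,1]$ as before.

Summing over all state letters, let

$$Z(r)=\sum_\sigma\mathbb E\;e\bigl([x_\sigma(\zeta_1),x_\sigma(\zeta_2)]\times[q_1,q_2]\times\{t\}\bigr),$$

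where

$$\zeta_1\in[\tfrac1{8F},\tfrac1{4F}],\quad \zeta_2\in[\tfrac12,1],\quad q_1\in[-12,-11],\quad q_2\in[-9,-8].$$

Next choose the pair $(\xi_1,t')$ in the triangle $0\le t'-1\le8\xi_1\le1$. Also choose

$$\xi_2\in[\tfrac18,\tfrac14],\qquad \eta_1\in[-\tfrac14,-\tfrac18],\qquad \eta_2\in[\tfrac18,\tfrac14].$$

Put

$$V(\xi,z)=r(x_{\sigma_0}(\xi),y_0(\eta_2),z)-r(x_{\sigma_0}(\xi),y_0(\eta_1),z),$$

$$G(r)=\mathbb E\,[\,V(\xi_1,t')-V(\xi_2,t)\,].$$

If $r$ is submodular, then $V$ is nonincreasing in $z$. Since $t'\ge t$,

$$G(r)\le\mathbb E\;e\bigl(X_{c_0}([\xi_1,\xi_2]\times[\eta_1,\eta_2])\times\{t\}\bigr). \tag{13}$$

Equality holds if $r$ does not depend on $z$ for $|z|\le2$. Define

$$\Lambda(r)=10^6F^6\,\bigl(P(r)+Z(r)\bigr)-G(r).$$

**Lemma 4**

*We have $\Lambda(r)\ge0$ for all continuous submodular $r$ if and only if $M$ visits infinitely many cells.*

*Proof*

Suppose first that $M$ visits finitely many cells. By Lemma 1 the orbit of $c_0$ is finite. Choose $\varepsilon>0$ so that $\varepsilon F^{|c|}<1/(8F)$ throughout this orbit. By (4), the points

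$$X_c(\varepsilon F^{|c|},0)$$

form a periodic orbit $O$ of $T$. Take $r$ from Lemma 3, so that $P(r)=0$.

A point of $O$ has its first coordinate in $x_\sigma[-1,1]$ only if the first word of its position is $\sigma\#$. That coordinate is then less than $x_\sigma(1/(8F))$. Hence $Z(r)=0$.

Equality holds in (13), and the rectangle there contains the initial point of $O$ with positive probability. Thus $G(r)>0$ and $\Lambda(r)<0$. By bounded convergence, $\Lambda$ is also negative on some continuous submodular function.

Now suppose that $M$ visits infinitely many cells. By Lemma 1 the positions $S^mc_0$, $m\ge0$, are distinct. We may assume that $r$ is smooth. Put $W=P(r)+Z(r)$, and let

$$\theta(\xi)=\max\{0,\min(\xi,\tfrac12-\xi)\},\qquad \beta(\eta)=\max\{0,\min(1,2-4|\eta|)\}.$$

For each position $c$, define a function on the plane by

$$g_c\bigl(X_c(\xi,\eta)\bigr)=F^{-|c|}\,\theta(\xi)\,\beta(\eta).$$

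We claim that

$$\|g_c\|\le\|g_{Sc}\|+69\,(B/F)^{|c|}\sqrt W. \tag{14}$$

The two factors of $F^{|c|}g_c$ are $4B^{|c|}$-Lipschitz. If $|Sc|=|c|$, then $Tg_c=g_{Sc}$ by (4). If $|Sc|=|c|-1$, then $0\le Tg_c\le g_{Sc}$, because $\theta(F\xi)\le F\theta(\xi)$. In both cases Lemma 2 gives (14), with $68$ in place of $69$.

If $|Sc|=|c|+1$, the first word of $c$ is $\sigma\#$ for some $\sigma$. Write

$$\theta(\xi)=F^{-1}\theta(F\xi)+\rho(\xi).$$

Then $0\le\rho\le1$, and $\rho$ vanishes outside $[1/(4F),1/2]$. Split $g_c=g'+g''$ accordingly. By (4), $Tg'=g_{Sc}$. Applying Lemma 2 to $F^{|c|+1}g'$, with $\ell=4FB^{|c|}$, gives

$$\|g'\|\le\|g_{Sc}\|+68\,(B/F)^{|c|}\sqrt W.$$

The support of $g''$ lies in every rectangle $[x_\sigma(\zeta_1),x_\sigma(\zeta_2)]\times[q_1,q_2]$ used for this $\sigma$. So $\|g''\|\le F^{-|c|}\sqrt{Z(r)}$, and (14) follows.

Now add (14) along the orbit. A position is determined by the concatenation of its two words, so at most $B^L$ positions have length $L$. Therefore

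$$\sum_{m\ge0}(B/F)^{|S^mc_0|}\le\sum_{L\ge1}(B^2/F)^L=1.$$

Also $|S^mc_0|\to\infty$. The functions $g_{S^mc_0}$ tend uniformly to zero and are supported in one bounded square, so their seminorms tend to zero. We conclude that

$$\|g_{c_0}\|\le69\sqrt W.$$

Finally, $\xi_1$ has distribution function $64\xi^2$ on $[0,1/8]$. For all $\xi,\eta$ it follows that

$$\Pr(\xi_1<\xi<\xi_2)\le64\,\theta(\xi)^2,\qquad \Pr(\eta_1<\eta<\eta_2)\le\beta(\eta)^2.$$

Write the excess in (13) as an integral of $-r_{xy}$. Since $|c_0|=3$, we obtain

$$G(r)\le64F^6\|g_{c_0}\|^2\le64\cdot69^2F^6\,W\le10^6F^6\,W.\qquad\square$$

*Proof of Theorem 1*

The functional $\Lambda$ is a finite integer combination of expected values of $r$ at random points. Each of these points is uniform on a three-dimensional rational polytope. The polytopes are parallelepipeds for $P$, axis-parallel boxes for $Z$, and boxes or triangular prisms for $G$. Hence

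$$\Lambda(r)=\int_{\mathbb R^3} r\,w,$$

where $w$ is a rational combination of indicators of rational polytopes, computable from $M$.

Each of $P,Z,G$ vanishes on every function of a single coordinate. The three marginals of $w$ are therefore zero.

Map a rational cube containing the support of $w$ onto $[0,1]^3$ by a translation and a positive dilation, and let $\tilde w$ be the resulting function. Compute a rational $\gamma>0$ with $\gamma|\tilde w|\le\min(\delta,1/2)$. Then $1-\gamma\tilde w$ is the density of a step plan with uniform marginals. By Lemma 4, this plan dominates the uniform distribution if and only if $M$ visits infinitely many cells. $\square$

Slanted faces are essential here. Suppose that both densities are constant on the cells of a rectangular grid. Averaging $r$ over the cells gives a submodular array, and every such array comes from a bounded measurable submodular cost. Dominance is then a finite linear program.

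## 7. Combining greedy plans

The same construction, with fewer random choices, produces combined plans.

*Proof of Theorem 2*

With $p$ uniform on $I$ and $\xi$ uniform on $[0,1/4]$, define

$$\begin{aligned}
P^*(r)&=\sum_{\text{turns}}\mathbb E\,\bigl[e(\{p\}\times J\times[0,\psi(p)])+e([0,p]\times J\times\{\psi(p)\})\bigr],\\
Z^*(r)&=\sum_\sigma e\bigl(x_\sigma[\tfrac1{8F},1]\times[-11,-9]\times\{0\}\bigr),\\
G^*(r)&=\mathbb E\;e\bigl(X_{c_0}([\xi,\tfrac14]\times[-\tfrac14,\tfrac14])\times\{0\}\bigr),\\
\Lambda^*(r)&=300F^3\bigl(P^*(r)+Z^*(r)\bigr)-G^*(r).
\end{aligned}$$

If $M$ visits finitely many cells, take the function used in the first half of Lemma 4. By Lemma 3, it has $P^*=Z^*=0$ and $G^*>0$. Pointwise bounded approximation gives a continuous submodular function with $\Lambda^*<0$.

Otherwise let $r$ be smooth and submodular, and use the seminorm

$$\|g\|_*=\iint|g(x,y)|\,(-r_{xy}(x,y,0))\,dx\,dy.$$

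In the proof of Lemma 2, replace $\beta^2$ by $\beta$ and $t$ by $0$. Then $h_1(p)-h_0(p)$ and $h_2(p)-h_0(p)$ are nonnegative, and are bounded by the two excesses in $P^*$. The two seminorms at a turn are $\int_I\alpha\,(-h_i')$ for $i=1,2$. After integration by parts, the absolute value of their difference is

$$\left|\int_I\alpha'\,(h_1-h_2)\right|\le\operatorname{Lip}(\alpha)\,|I|\,P^*(r).$$

Six turns give $\|g\|_*\le\|Tg\|_*+12\ell P^*(r)$.

In the proof of (14) we now have $\|g''\|_*\le F^{-|c|}Z^*(r)$. So (14) holds for $\|\cdot\|_*$, with $P^*(r)+Z^*(r)$ in place of $\sqrt W$. Summing along the orbit gives

$$\|g_{c_0}\|_*\le69\,\bigl(P^*(r)+Z^*(r)\bigr).$$

The rectangle in $G^*$ contains a given point $X_{c_0}(\xi,\eta)$ with probability at most $4\theta(\xi)\beta(\eta)$. Hence $G^*(r)\le4F^3\|g_{c_0}\|_*$, and $\Lambda^*(r)\ge0$.

Expand every excess in $\Lambda^*$ into its four corners. Since each $\psi$ is increasing, each corner is either a fixed rational point or uniform on a rational segment with comparable endpoints. Collect the positive terms in a measure $\pi'$ and the negative terms in a measure $\pi$, so that

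$$\Lambda^*(r)=\int r\,d\pi'-\int r\,d\pi.$$

These measures have the same mass and marginals, because every excess vanishes on functions of one coordinate. Normalize them and rescale to the unit cube. They are now combined plans, and $\pi$ dominates $\pi'$ exactly when $M$ visits infinitely many cells. $\square$

## 8. Some questions

1. The construction depends on segments of different slopes. Is dominance between combined plans decidable if every segment is parallel to $(1,1,1)$?

2. On finite chains, the greedy theorem survives when the permitted cells form a sublattice [17]. Suppose that the permitted region in $[0,1]^3$ is an arbitrary finite union of rational polytopes, and the marginals are uniform. Can one decide whether some feasible plan is optimal for every continuous submodular cost?
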